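# Sharp Asymptotics of Optimal Moment Bounds for Shape-Constrained Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the leading term, as $n\to\infty$, of the optimal bounds on $E[\phi(X)]$ given the moments of $X$ up to degree $n$ and a structural property of its distribution. The moments are those of a fixed smooth positive density that lives on a convex body in $\mathbf R^d$ or has tails $\exp(-(1+o(1))\|x\|^\beta)$, $\beta\ge1$. The property is a system of differential inequalities of order $k$, which this density satisfies with suitable slack. The $r$-th derivative of $\phi$ jumps along a compact piece of a smooth hypersurface that is not characteristic for the system.

To leading order, the bounds then differ from the true value by an explicit surface integral times $h_n^{k+r+1}$, where $h_n$ depends only on the support or the tails. The result covers arbitrary, star unimodal, convex and smooth densities. It also covers two non-convex classes: log-concave distributions, and univariate unimodal distributions with unknown mode.

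## 1 Introduction

Let $p$ be a density on $\Omega\subseteq\mathbf R^d$. Suppose that we only know its moments up to degree $n$, and that it belongs to a class $\mathcal P$ of distributions on $\Omega$. The best upper bound on the expectation of $\phi$ is then

$$(P_n)\qquad Z_n^+=\sup\{E_\mu[\phi]\ :\ \mu\in\mathcal P,\ \ E_\mu[X^\alpha]=E_p[X^\alpha]\ \text{ for }|\alpha|\le n\},$$

and the best lower bound $Z_n^-$ is the corresponding infimum.

Popescu [18] showed that semidefinite programming solves $(P_n)$ for univariate convex classes with a suitable one-parameter generating family. Her motivation was that bounds from moments alone are too conservative. For normal moments with $n\le10$, she found numerically that symmetry and unimodality remove at least 75% of the excess of Chebyshev's bound, and she asked how the various bounds improve as moments are added.

Sharp results beyond her setting mostly concern two moments. Examples are the multivariate Gauss inequalities of Van Parys, Goulart and Kuhn [21], and the univariate log-concave bounds of Pinelis [17] and of Grechuk and Zabarankin [8]. Sampling methods handle further convex classes approximately [12]. With higher moments in variable dimension, the problem is NP-hard even without structure [2].

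This paper determines how much structural information is worth when $n$ is large, in any fixed dimension. Our main result (Theorem 2) says that $n$ moments resolve a distribution down to an explicit length $h_n$, and that a constraint on derivatives of order $k$ gains a factor of order $h_n^k$. The constant is an integral over the singular set of $\phi$, and it involves only the slack of the highest order constraints there. The class need not be convex.

For example, let $p$ be the standard normal density on $\mathbf R^d$. Let $S$ be a bounded smooth domain or a polytope, and put $\mathrm{Per}(S)=\int_{\partial S}p\,dS$. The largest possible value of $P(X\in S)$ exceeds the normal value by

$$(1+o(1))\,\frac{\pi}{\sqrt{2n}}\,\mathrm{Per}(S)$$

for arbitrary distributions, and by

$$(1+o(1))\,\frac{\sqrt6\,\pi^3}{108\,n^{3/2}}\,\mathrm{Per}(S)$$

for log-concave distributions.

The closest earlier work is in approximation theory. For $d=1$ and no structure, the width of the tail bounds is governed by the Christoffel function, through the Chebyshev–Markov–Stieltjes inequalities [1], and its asymptotics are known [13, 15]. For $d=1$ and a linear constraint, the dual of $(P_n)$ is a one-sided approximation problem. Its order goes back to Freud [6], and sharp asymptotics for truncated powers on an interval are due to Motornyi and Motornaya [16]. Related extremal problems for entire functions were solved by Littmann [14] and, for balls, by Holt and Vaaler [9]. Ganzburg [7] connects weighted polynomial approximation with entire functions. Our univariate linear cases should be regarded as variants of these results.

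For $d\ge2$, upper estimates of order $1/n$ without structure appear in Korda and Henrion [11]. We know of no earlier sharp asymptotics for general sets in several dimensions, or for log-concave distributions in any dimension.

The proof shows that matching $n$ moments is equivalent, up to negligible errors, to matching all local frequencies in an explicit convex set. It then reduces the problem to the normal direction, where an inequality of Hörmander [10] applies.

Section 2 sets up the problem and recalls that inequality. Section 3 proves the main result. Sections 4 and 5 apply it to linear classes and to log-concave distributions, and Section 6 treats polytopes. Section 7 compares the formulas with the computations in [18]. The equivalence between moments and frequencies is proved in the appendices.

## 2 Moment Bounds and Spectral Gaps

### 2.1 The Problem and Notation

The dimension, the density $p$, the objective $\phi$ and the class $\mathcal P$ are fixed throughout.

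**Assumption [A]** *The density $p$ is positive and $C^\infty$ in the interior of $\Omega$, and one of the following holds:*

**[A1]** *$\Omega$ is compact and convex, with nonempty interior;*

**[A2]** *$\Omega=\mathbf R^d$, and $-\log p(x)/\|x\|^\beta\to1$ as $x\to\infty$, for some norm $\|\cdot\|$ and some $\beta\ge1$.*

We associate with $p$ a frequency $\sigma_n$ and a family of norms $\gamma(x,\cdot)$. Under [A1], put $\sigma_n=n$ and

$$\gamma(x,\xi)=\max_{y,z}\{\langle\xi,z\rangle\ :\ x+y(\cos\theta-1)+z\sin\theta\in\Omega\ \text{ for all }\theta\}.\tag{1}$$

This is the largest $\xi$-velocity at $x$ of an ellipse inscribed in $\Omega$. Such ellipses are a standard tool for Bernstein inequalities [20, 3]. The function $\gamma$ is concave in $x$, hence continuous in the interior of $\Omega$. For a Euclidean unit vector $\nu$, it equals $\sqrt{1-\langle x,\nu\rangle^2}$ on the unit ball and $\sum_j|\nu_j|\sqrt{1-x_j^2}$ on $[-1,1]^d$.

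Under [A2], let $\gamma(x,\xi)=\|\xi\|_*$ be the dual norm. With $c_\beta=\int_0^1t^{\beta-1}(1-t^2)^{-1/2}dt$, put

$$\sigma_n=\frac{\beta}{\beta-1}\,c_\beta^{-1/\beta}\,n^{1-1/\beta}\quad(\beta>1),\qquad\sigma_n=\frac2\pi\log n\quad(\beta=1).$$

In both cases, $h=h_n=2\pi/\sigma_n$. We write $O(h^\infty)$ for a quantity that is $O(h^M)$ for every $M$. An *envelope* is the indicator of a compact subset of $\operatorname{int}\Omega$ under [A1], and a function $\exp(-(1+\delta)\|x\|^\beta)$ with $\delta>0$ under [A2].

We consider objectives

$$\phi=\phi_0+\psi\,\rho_+^r/r!,\tag{2}$$

where $r\ge0$ is an integer and $\rho_+^0=\mathbf 1_{\{\rho\ge0\}}$. The ingredients are as follows.

- The function $\phi_0$ is smooth on $\mathbf R^d$, and $|\partial^\alpha\phi_0|\le C_\alpha(1+|x|)^N$ for some $N$ and all $\alpha$.
- The function $\psi$ belongs to $C_c^\infty(\operatorname{int}\Omega)$.
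- Near $\operatorname{supp}\psi$, the function $\rho$ is smooth and $\nu=\nabla\rho$ has unit length. Thus $\rho$ is a signed distance to the hypersurface $\Gamma=\{\rho=0\}$.

We put $\Gamma_0=\Gamma\cap\operatorname{supp}\psi$ and write $dS$ for surface measure, which is counting measure if $d=1$. The form (2) includes the indicator of every closed domain with compact smooth boundary in $\operatorname{int}\Omega$. It also includes univariate piecewise polynomials, such as $\mathbf 1_{\{x\ge a\}}$ and $(x-a)_+$.

### 2.2 Review of Hörmander's Inequality

For $0<A,B<\infty$, let $E_0$ be the 1-periodic function equal to $B$ on $(0,A/(A+B))$ and to $-A$ on the rest of the period. It has mean zero. For $m\ge1$, let $E_m$ be its $m$-fold periodic primitive with mean zero, and let $J_m(A,B)$ be the range of $E_m$.

Let $b_m$ be the Bernoulli polynomial on $[0,1]$. Then $E_m(t)$ is $-A/m!$ times the average of the periodic extension of $b_m$ over $[t-A/(A+B),t]$. Hence $J_m$ extends continuously to the case of one infinite argument, by

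$$J_m(A,\infty)=-\frac A{m!}\,b_m([0,1]),\qquad J_m(\infty,B)=\frac B{m!}\,b_m([0,1]),$$

and both intervals contain $J_m(A,B)$. For $m=1,2,3$, the intervals $b_m([0,1])/m!$ are

$$\left[-\tfrac12,\tfrac12\right],\qquad\left[-\tfrac1{24},\tfrac1{12}\right],\qquad\left[-\tfrac{\sqrt3}{216},\tfrac{\sqrt3}{216}\right].\tag{3}$$

The *spectrum* of a function is the support of its Fourier transform.

**Theorem 1 (Hörmander [10])** *Let $Y$ be a bounded real function on $\mathbf R$ whose spectrum does not meet $(-2\pi/T,2\pi/T)$. If $-A\le Y^{(m)}\le B$ in the sense of distributions, then $Y(t)\in T^mJ_m(A,B)$ for almost every $t$.*

One of $A,B$ may be infinite. This case follows from the finite one by convolving $Y$ with a smooth probability density of small support.

## 3 Moment Bounds for General Local Classes

### 3.1 Moments as Spectral Information

The following result identifies the frequencies that $n$ moments determine. It is proved in the appendices.

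**Proposition 1 (Moments and Frequencies)** *Assume* [A]. *Let $\mu_n$ be probability measures on $\Omega$ with the same moments as $p$ up to degree $n$, and put $\Delta_n=\mu_n-p$. Let $0<\varepsilon<1$ and $\chi\in C_c^\infty(\operatorname{int}\Omega)$. Let $\rho$ be any smooth real function with $\nabla\rho\ne0$ near $\operatorname{supp}\chi$.*

(a) *For $\phi_0$ as in (2), $\int\phi_0\,d\Delta_n=O(h^\infty)$. In particular, $\mu_n\to p$ weakly.*

(b) *We have $\int\chi e^{i\lambda\rho}d\Delta_n=O(h^\infty)$, uniformly over real $\lambda$ with $|\lambda|\gamma(x,\nabla\rho)\le(1-\varepsilon)\sigma_n$ on $\operatorname{supp}\chi$. The estimate is also uniform when $\rho$ ranges over linear forms of unit length.*

(c) *Suppose that $\lambda=\lambda_n=O(\sigma_n)$ and $|\lambda|\gamma(x,\nabla\rho)\ge(1+\varepsilon)\sigma_n$ on $\operatorname{supp}\chi$. For fixed $k,M,N$, there are an envelope $w$ and smooth functions $v_n$ such that $\chi e^{i\lambda\rho}+v_n$ is orthogonal to all polynomials of degree at most $n+N$, and $|\partial^\alpha v_n|\le O(h^M)\,w$ for $|\alpha|\le k$.*

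We also need a rough form of Theorem 1 for approximate spectral gaps. For a compactly supported signed measure $\tau$ on $\mathbf R$ and $j\ge1$, write

$$I^j\tau(t)=\int\frac{(t'-t)_+^{j-1}}{(j-1)!}\,d\tau(t').$$

**Lemma 1** *Let $\tau_n$ be signed measures on a fixed compact interval, with $\tau_n\ge-C\,dt$. Suppose that $\hat\tau_n(\lambda)=O(h^\infty)$ uniformly for $|\lambda|\le\omega/h$, where $\omega>0$. Then, uniformly for $t$ in bounded sets:*

(a) *$\int G((t'-t)/h)\,d\tau_n(t')=O(h^\infty)$ for every $G$ of polynomial growth whose spectrum is a compact subset of $(-\omega,\omega)$;*

(b) *$I^j\tau_n(t)=O(h^j)$ for every $j\ge1$.*

**Proof:** The lower bound and the estimate on $\hat\tau_n(0)$ show that the total variation of $\tau_n$ is bounded.

(a) Multiply the integrand by a fixed cutoff equal to 1 on the interval. The Fourier transform of the product is bounded by a power of $1/h$, and it is $O(|\lambda|^{-M})$ for $|\lambda|\ge\omega/h$ and every $M$. Fourier inversion gives the claim.

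(b) Apply (a) to a Schwartz function $G\ge0$ with $G\ge1$ on $[0,1]$. Since $\tau_n+C\,dt\ge0$, we obtain $|\tau_n|([t,t+h])=O(h)$.

Next take a Schwartz function $\kappa$ such that $\hat\kappa$ has small support and equals 1 near 0. Convolution with $\kappa$ reproduces polynomials, so $t_+^{j-1}-\kappa*t_+^{j-1}$ is bounded and rapidly decreasing. After rescaling, this difference contributes $h^{j-1}O(h)$ to $I^j\tau_n$. The term $\kappa*t_+^{j-1}$ contributes $O(h^\infty)$ by (a). $\square$

### 3.2 The Main Result

We describe a class by its linearization at $p$. The data are:

- linear differential operators $L_\vartheta$ of order at most $k$, with smooth coefficients, indexed by a compact metric space;
- *slacks* $s_\vartheta(x)$, which, like the coefficients, are continuous in $(\vartheta,x)$;
- a nonzero polynomial $D$ such that all slacks are positive on $\Omega_0=\{x\in\operatorname{int}\Omega:D(x)\ne0\}$.

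The zeros of $D$ account for modes and inflection points.

**Assumption [B]** *The class $\mathcal P$ has the following two properties.*

**[B1]** *Let $\mu_n\in\mathcal P$ converge weakly to $p$. For each $\vartheta$, each $\eta>0$ and each open set with compact closure in $\Omega_0$, we have $L_\vartheta(\mu_n-p)\ge-s_\vartheta-\eta$ on that set, as distributions, for large $n$.*

**[B2]** *Let $u_n,v_n$ be smooth functions such that $p+u_n+Dv_n$ has integral 1. This function is the density of a member of $\mathcal P$ for large $n$, provided that:*

- *the $u_n$ are supported in a fixed compact set $K\subset\Omega_0$, on which $s_\vartheta+L_\vartheta u_n\ge c>0$ for all $\vartheta$;*
- *their derivatives of order $k$ are bounded, and those of lower order tend to 0 uniformly;*
- *$|\partial^\alpha v_n|\le o(1)\,w$ for $|\alpha|\le k$ and some envelope $w$.*

Sections 4 and 5 verify [B] for the usual classes.

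Let $\ell_\vartheta(x)$ be the order $k$ part of $L_\vartheta$, with $\partial$ replaced by $\nu(x)$. Define $A(x),B(x)\in(0,\infty]$ by

$$\{t\in\mathbf R:\ s_\vartheta(x)+t\,\ell_\vartheta(x)\ge0\ \text{ for all }\vartheta\}=[-A(x),B(x)]\cap\mathbf R.\tag{4}$$

These numbers measure how far the $k$-th normal derivative of $p$ can be lowered or raised. Their reciprocals are continuous on $\Omega_0$, wherever $\nu$ is defined. A point is *characteristic* if $A(x)=B(x)=\infty$.

**Theorem 2 (Sharp Asymptotics of Moment Bounds)** *Assume* [A] *and* [B], *and let $\phi$ have the form (2). Suppose that $\Gamma_0$ lies in $\Omega_0$ and has no characteristic point. Put $m=k+r+1$. Then*

$$\lim_{n\to\infty}\frac{Z_n^+-E_p[\phi]}{h_n^m}=\int_{\Gamma_0}\gamma(x,\nu)^m\max_{t\in J_m(A(x),B(x))}\big\{(-1)^{r+1}\psi(x)\,t\big\}\,dS(x).\tag{5}$$

*The same formula holds for $Z_n^-$, with the minimum in place of the maximum.*

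**Proof:** By changing the sign of $\phi$, it suffices to treat $Z_n^+$.

*Step 1: reduction to the normal direction.* Let $\mu_n$ be feasible for $(P_n)$, and put $\Delta_n=\mu_n-p$. By Proposition 1(a), property [B1] applies to $\mu_n$. By the same result we may discard $\phi_0$, and any part of $\psi$ that vanishes near $\Gamma$.

Fix $x_0\in\Gamma_0$ and $\eta>0$. If $A(x_0)<\infty$, choose an index with $\ell_\vartheta>0$ and $s_\vartheta/\ell_\vartheta=A$ at $x_0$. If $B(x_0)<\infty$, choose one with $\ell_\vartheta<0$ and $s_\vartheta/|\ell_\vartheta|=B$ at $x_0$. At least one choice is available. We write $L,s,\ell$ for either of them.

Put $T=\gamma(x_0,\nu(x_0))+\eta$. Take a ball $U$ about $x_0$, with closure in $\Omega_0$. Make it so small that on its closure $\ell\ne0$, $\gamma(x,\nu)<T$, and $s/|\ell|$ varies by less than $\eta/2$.

For a measure $\tau$ of compact support in $U$, let $[\tau]$ be its image under $\rho$. By [B1], $L\Delta_n$ is a measure on $U$ that is bounded below. For $0\le c\in C_c^\infty(U)$, both $[c\Delta_n]$ and $[cL\Delta_n]$ therefore satisfy the lower bound in Lemma 1. Their Fourier transforms are $\int ce^{-i\lambda\rho}d\Delta_n$ and $\int L^*(ce^{-i\lambda\rho})\,d\Delta_n$. By Proposition 1(b), the lemma applies with $\omega=2\pi/T$. Taking differences, we obtain for every real $c\in C_c^\infty(U)$

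$$I^j[c\Delta_n]=O(h^j),\qquad I^j[cL\Delta_n]=O(h^j).\tag{6}$$

For a smooth function $G$ of one variable,

$$L^*\big((c/\ell)\,G(\rho)\big)=(-1)^kc\,G^{(k)}(\rho)+\text{terms in }G(\rho),\dots,G^{(k-1)}(\rho).$$

Consequently there are $c_i\in C_c^\infty(U)$, independent of $n$, with

$$I^j[c\Delta_n]=(-1)^kI^{j+k}[(c/\ell)L\Delta_n]+\sum_{i=1}^kI^{j+i}[c_i\Delta_n].\tag{7}$$

This holds in the sense of distributions, and hence pointwise, since all terms are left-continuous. Starting from (6), each application of (7) gains a factor $h$, until we reach $I^j[c\Delta_n]=O(h^{j+k})$ for all $c$ and $j$. The sum in (7) is therefore $O(h^{j+k+1})$.

*Step 2: the upper estimate.* Suppose first that $0\le\psi\in C_c^\infty(U)$. Put $\Psi=\int_\Gamma\psi\,dS$ and $\tau_n=[(\psi/\ell)L\Delta_n]$. By Step 1,

$$Y_n(t):=(-1)^{r+1}h^{-m}I^{r+1}[\psi\Delta_n](ht)=(-1)^mh^{-m}I^m\tau_n(ht)+O(h)\tag{8}$$

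for $|t|\le1/h$. The functions $Y_n$ are uniformly bounded in this range, and trivially $O(|t|^{m+r})$ outside it. Along a subsequence, they converge as tempered distributions to a bounded function $Y$.

Let $\kappa$ be a Schwartz function with compact spectrum in $(-2\pi/T,2\pi/T)$. Lemma 1(a), applied to $G=\kappa*t_+^r$, gives $\int Y_n\kappa\to0$. So the spectrum of $Y$ does not meet this interval.

The $m$-th derivative of the main term in (8) is the rescaled measure $\tau_n(h\,\cdot)$. We use [B1] and the coarea formula, once for each available index, and obtain

$$-(A(x_0)+\eta)\Psi\le Y^{(m)}\le(B(x_0)+\eta)\Psi,$$

where a side with an infinite constant is omitted. By Theorem 1, almost all values of $Y$ lie in

$$T^m\,\Psi\,J_m\big(A(x_0)+\eta,\ B(x_0)+\eta\big).\tag{9}$$

Every limit point of $Y_n(0)$ also lies in (9). Indeed, if $m\ge2$, the main terms in (8) are uniformly Lipschitz by (6). If $m=1$, they are monotone up to uniformly Lipschitz functions. In that case $Y_n(0)$ lies between the averages of $Y_n$ over $[-\delta,0]$ and $[0,\delta]$, up to $O(\delta)$.

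Now $(-1)^{r+1}Y_n(0)=h^{-m}\int\psi\rho_+^r/r!\,d\Delta_n$. For general $\psi$, cover $\Gamma_0$ by finitely many such balls and use a partition of unity. Write each piece of $\psi$ as a difference of two nonnegative smooth functions, arbitrarily close to its positive and negative parts. Add the estimates (9), and let the radii and $\eta$ tend to 0. By continuity of $\gamma$ and $J_m$, the upper limit in (5) is at most the stated integral.

*Step 3: the lower estimate.* Choose finitely many disjoint small closed balls in $\Omega_0$, centered on $\Gamma_0$. Choose cutoffs $0\le\chi_i\le1$ supported in them, with $\sum\chi_i=1$ on $\Gamma_0$ outside a set of small surface measure. Choose positive finite numbers $A_i,B_i,T_i$ strictly below the infima of $A$, $B$ and $\gamma(x,\nu)$ over the $i$-th ball.

Let $e_i$ be a translate of a Fejér mean of the function $E_0$ with parameters $A_i,B_i$. It is a trigonometric polynomial with mean zero and values in $[-A_i,B_i]$. Denote its periodic primitives of mean zero by $e_{i,j}$, with $e_{i,0}=e_i$, and set

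$$u_n=\sum_i\chi_i\,(T_ih)^k\,e_{i,k}\!\left(\frac{\rho}{T_ih}\right).$$

On the $i$-th ball, $L_\vartheta u_n=\chi_i\ell_\vartheta\,e_i(\rho/(T_ih))+O(h)$. By (4), the functions $u_n$ satisfy the conditions of [B2].

The function $u_n/D$ is a finite sum of waves $\chi e^{i\lambda\rho}$ with bounded coefficients, where $\lambda=j\sigma_n/T_i$ and $j$ is a nonzero integer. Apply Proposition 1(c) to each wave, with $N=\deg D$ and $M=m+1$, and take real parts. We obtain $v_n$ such that $u_n+Dv_n$ is orthogonal to all polynomials of degree at most $n$. By [B2], the density $p+u_n+Dv_n$ is feasible for $(P_n)$ when $n$ is large.

The coarea formula and repeated integration by parts in $\rho$ give

$$\int\phi\,(u_n+Dv_n)\,dx=(-1)^{r+1}\sum_i(T_ih)^m\,e_{i,m}(0)\int_\Gamma\psi\chi_i\,dS+O(h^{m+1}).$$

By the choice of the Fejér mean and of the translation, $e_{i,m}(0)$ can be made arbitrarily close to either endpoint of $J_m(A_i,B_i)$. We choose the endpoint according to the sign of $(-1)^{r+1}\psi$ at the center of the ball. Letting $A_i,B_i,T_i$ approach their bounds and refining the cover, we reach the integral in (5). $\square$

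## 4 Bounds for Arbitrary, Unimodal, Convex and Smooth Densities

Consider a compact family of linear inequalities $L_\vartheta\mu\ge g_\vartheta$ that includes $\mu\ge0$. Put $s_\vartheta=L_\vartheta p-g_\vartheta$, and assume the regularity required in Section 3.2. Under [A2], assume also that the coefficients have polynomial growth, uniformly in $\vartheta$.

**Proposition 2** *Assume* [A]. *Suppose that there is a nonzero polynomial $D_0$ such that, for every envelope $w$, we have $s_\vartheta\ge c_wD_0^2w$ for all $\vartheta$ and some $c_w>0$. Let $\mathcal P$ be a class such that:*

- *its members satisfy the inequalities on $\{x\in\operatorname{int}\Omega:D_0(x)\neq0\}$;*
- *it contains every density that is smooth and satisfies them on $\operatorname{int}\Omega$.*

*Then* [B] *holds with $D=D_0^{k+2}$.*

**Proof:** Property [B1] holds even with $\eta=0$. All derivatives of $D$ up to order $k$ are divisible by $D_0^2$. Hence $|L_\vartheta(Dv_n)|\le o(1)D_0^2w'\le o(1)s_\vartheta$ for another envelope $w'$. This gives [B2]. $\square$

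In the applications below, $S$ is a closed domain with nonempty compact smooth boundary in $\operatorname{int}\Omega$, and $\nu$ points into $S$. We take $\phi=\mathbf 1_S$ and write $p(S)=\int_Sp$. The constants are read from (3).

**Arbitrary distributions.** Here $k=0$, $A=p$ and $B=\infty$. Under [A] alone,

$$Z_n^\pm-p(S)\sim\pm\frac{h_n}2\int_{\partial S}p\,\gamma(x,\nu)\,dS.\tag{10}$$

This is an asymptotic form of the Chebyshev–Markov–Stieltjes inequalities in several variables.

**Star unimodal distributions.** Distributions that are star unimodal about 0 satisfy $-\langle x,\nabla\mu\rangle\ge0$, and smooth densities with this property are star unimodal [5]. Suppose that $0\in\operatorname{int}\Omega$ and

$$-\langle x,\nabla p\rangle\ge c\min(1,|x|^2)\,p$$

for some $c>0$. Then Proposition 2 applies with $k=1$ and $D_0=|x|^2$. Suppose also that $\langle x,\nu\rangle>0$ on $\partial S$, as for the exterior of a smooth convex body around the mode. Then

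$$Z_n^+-p(S)\sim\frac{h_n^2}{24}\int_{\partial S}\frac{|\langle x,\nabla p\rangle|}{\langle x,\nu\rangle}\,\gamma(x,\nu)^2\,dS,\tag{11}$$

and $p(S)-Z_n^-$ is asymptotically twice as large.

**Unknown mode.** For $d=1$, the same formulas hold for the non-convex class of all unimodal distributions. Only [B1] needs checking, and it suffices to show that the modes of $\mu_n$ tend to 0. If they stayed above some $\delta>0$ along a subsequence, the limiting distribution function would be convex on $(-\infty,\delta)$, which is false. Modes below $-\delta$ are excluded in the same way. Thus knowing the mode has no effect on the leading term.

**Convex and concave densities.** Let $d=1$. Consider densities that are concave on $(x_1,x_2)$ and convex on each side of this interval. Take $D_0=(x-x_1)(x-x_2)$ and $L=D_0\,d^2/dx^2$. Assume the slack condition of Proposition 2, which holds for the standard normal density with $x_1=-1$, $x_2=1$. For $S=[a,\infty)$ with $a\ne x_1,x_2$,

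$$Z_n^\pm-p(S)\sim\pm\frac{\sqrt3}{216}\,|p''(a)|\,\big(h_n\gamma(a,1)\big)^3.$$

**Smooth densities.** Let $d=1$, $k\ge1$ and $S=[a,\infty)$. Consider densities $q$ with $|q^{(k)}|\le\Lambda$ on $\operatorname{int}\Omega$, where $\Lambda>\sup|p^{(k)}|$. Proposition 2 applies with $D_0=1$. The two bounds are given by (5) with $m=k+1$, $A=\Lambda+p^{(k)}(a)$ and $B=\Lambda-p^{(k)}(a)$.

## 5 Bounds for Log-Concave Distributions

The class of log-concave distributions is not convex, and its closed convex hull contains every distribution. Conic duality therefore gives no improvement for it. Theorem 2 still applies.

**Proposition 3** *Assume* [A], *and let $p=e^{-V}$ with $\nabla^2V$ positive definite on $\operatorname{int}\Omega$. Under* [A2], *assume also that $\nabla V$, $\nabla^2V$ and $(\nabla^2V)^{-1}$ have polynomial growth. Then the class of log-concave distributions on $\Omega$ satisfies* [B] *with $k=2$. For $S$ as in Section 4,*

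$$Z_n^\pm-p(S)\sim\pm\frac{\sqrt3}{216}\,h_n^3\int_{\partial S}\frac{p\,\gamma(x,\nu)^3}{\langle\nu,(\nabla^2V)^{-1}\nu\rangle}\,dS.\tag{12}$$

**Proof:** Let $\vartheta$ range over the unit sphere. Take $L_\vartheta=-\partial_\vartheta^2$, $s_\vartheta=p\,\partial_\vartheta^2V$ and $D=1$.

Suppose that log-concave measures $\mu_n$ converge weakly to $p$. For large $n$ they are not supported on hyperplanes, so they have densities $q_n=e^{-W_n}$. These converge to $p$ almost everywhere [4]. By convexity, $W_n\to V$ locally uniformly in $\operatorname{int}\Omega$. Since $V$ is smooth, the subgradients of $W_n$ converge locally uniformly to $\nabla V$. As measures, on compact sets,

$$\partial_\vartheta^2q_n\le q_n(\partial_\vartheta W_n)^2=p\,(\partial_\vartheta V)^2+o(1)=\partial_\vartheta^2p+s_\vartheta+o(1).$$

This is [B1].

For [B2], the function $q_n=p+u_n+v_n$ is positive for large $n$. On $K$,

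$$-\partial_\vartheta^2\log q_n=(s_\vartheta+L_\vartheta u_n)/p+o(1)>0.$$

Outside $K$ we have $-\log q_n=V-\log(1+v_n/p)$. Under [A1], the Hessian of the last term is $o(1)$ and is supported in a fixed compact subset of the interior. Under [A2], it is $o(1)e^{-\delta'\|x\|^\beta}$ for some $\delta'>0$. In both cases it is dominated by $\nabla^2V$, so $q_n$ is log-concave.

Finally, (4) reads $p\nabla^2V\succeq t\nu\nu^{\mathsf T}$. Hence $A=\infty$ and $B=p/\langle\nu,(\nabla^2V)^{-1}\nu\rangle$, and no point is characteristic. $\square$

## 6 Extension to Polytopes

For arbitrary and for log-concave distributions, edges do not contribute to the leading term.

**Proposition 4** *Under the same assumptions on $p$, formulas (10) and (12) hold for every full-dimensional compact polytope $S\subset\operatorname{int}\Omega$.*

**Proof:** We may assume $d\ge2$. Given $\eta>0$, choose $\chi\in C_c^\infty$ with $0\le\chi\le1$, equal to 1 near the faces of dimension $d-2$, and with $\int_{\partial S}\chi\,dS\le\eta$. Theorem 2 applies to $(1-\chi)\mathbf 1_S$. It remains to show that $f=\chi\mathbf 1_S$ satisfies

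$$\Big|\int f\,d\Delta_n\Big|\le(C\eta+o(1))\,h^{k+1}\tag{13}$$

for every feasible sequence, with $C$ independent of $\eta$.

Let $L$ be the identity if $k=0$, and minus the Laplacian if $k=2$. Fix a cutoff $\zeta\ge0$ in $C_c^\infty(\operatorname{int}\Omega)$, equal to 1 near $S$. By [B1], $L\Delta_n\ge-C$ near $\operatorname{supp}\zeta$. Test this inequality against $\zeta\,G((\cdot-x)/h)$, where $G\ge0$ is a Schwartz function with small spectrum. As in Lemma 1, Proposition 1(b) for linear phases shows that $|L\Delta_n|$ has mass at most $Ch^d$ on each ball of radius $h$ near $S$.

Let $\hat\kappa\in C_c^\infty$ have small support and equal 1 near 0, and put $\kappa_h=h^{-d}\kappa(\cdot/h)$. Then $f=f*\kappa_h+Lg$, where $g=h^kR_h*f$ and $\hat R=(1-\hat\kappa)/|\xi|^k$. The kernel $R$ is a finite measure with vanishing moments, and it is smooth and rapidly decreasing away from 0. Hence $g$ and its derivatives are $O(h^\infty)$ away from $S$, and

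$$|g(x)|\le Ch^k\big(\chi(x)+O(h)\big)\big(1+\operatorname{dist}(x,\partial S)/h\big)^{-2}+O(h^\infty).$$

By Proposition 1(b), $\int\zeta\,(f*\kappa_h)\,d\Delta_n=O(h^\infty)$. Therefore $\int f\,d\Delta_n=\int\zeta g\,d(L\Delta_n)+O(h^\infty)$. Summing over cubes of side $h$ gives (13). $\square$

## 7 Chebyshev Bounds for Normal Moments

### 7.1 Closed Form Asymptotics

For the standard normal density we have $\beta=2$, $\|x\|=|x|/\sqrt2$ and $h_n\gamma(x,\nu)=\pi\sqrt{2/n}$. Formulas (10) and (12) become those stated in the Introduction. In one dimension we obtain the following.

**Proposition 5** *Let $p$ be the standard normal density on $\mathbf R$, and fix $a>0$. Given the first $n$ moments of $p$, the optimal upper bound on $P(X\ge a)$ exceeds the normal tail by $1+o(1)$ times the following amount.*

| Class | Excess |
|---|---|
| arbitrary, or symmetric | $\dfrac{\pi\,p(a)}{\sqrt{2n}}$ |
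| unimodal with mode 0, unimodal with unknown mode, or symmetric unimodal | $\dfrac{\pi^2a\,p(a)}{12\,n}$ |
| log-concave, or symmetric log-concave | $\dfrac{\sqrt6\,\pi^3p(a)}{108\,n^{3/2}}$ |

**Proof:** The cases without symmetry are (10), (11) and (12). Imposing symmetry cannot increase the bound. Conversely, in Step 3 of Theorem 2, add to $u_n+Dv_n$ its reflection about 0. The polynomial $D$ is even, and $u_n$ and its reflection have disjoint supports, so [B2] still applies. The reflected part changes the objective by $O(h^{m+1})$. $\square$

Thus symmetry has no effect on the leading term, while unimodality and log-concavity change its order.

### 7.2 Comparison with Numerical Results

Table 1 of [18] lists the share of the excess that is removed by assuming symmetry and unimodality. By Proposition 5, for fixed $a>0$ this share equals

$$1-(1+o(1))\,\frac{\pi a}{6\sqrt{2n}},$$

so it tends to 100%. The table below compares this expression, without the $o(1)$, with the percentages computed in [18] for $n=10$.

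| $a$ | 0.2 | 0.4 | 0.6 | 0.8 | 1.0 | 1.2 | 1.6 | 2.0 |
|---|---|---|---|---|---|---|---|---|
| semidefinite program | 96.7 | 94.2 | 93.8 | 93.3 | 89.0 | 86.0 | 88.4 | 85.2 |
| asymptotic formula | 97.7 | 95.3 | 93.0 | 90.6 | 88.3 | 86.0 | 81.3 | 76.6 |

With ten moments, the formula is within three percentage points at the listed thresholds up to $a=1.2$. It is less accurate further out, where $a$ is no longer small compared with $\sqrt n$.

## 8 Conclusions

Under Assumptions [A] and [B], and away from characteristic points, optimal moment bounds have a closed form to leading order. The support or the tails fix the resolution, the order of the structural constraint fixes the exponent, and its slack along the singular set of the objective fixes the constant. Neither convexity of the class nor a generating family is needed.

The results are asymptotic for fixed data. They give no error term for finite $n$ and no uniformity in the dimension. They also leave open the behavior at characteristic points, such as those where a ray from the mode is tangent to $\partial S$.

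## Appendix A. Reduction of Proposition 1(c)

Let $f=\chi e^{i\lambda\rho}$ be as in part (c). Appendices B and C provide an envelope $w_1$ such that

$$\Big|\int Pf\,dx\Big|\le O(h^\infty)\,\sup|P|w_1\qquad\text{whenever }\deg P\le n+N.\tag{14}$$

We show here that (14) implies (c).

Let $\kappa$ be a fixed even mollifier, rescaled to radius $s=h^{M+k+1}$. There are envelopes $w_2,w$ with $w_1(x)\le Cw_2(x')$ and $w_2(x)\le Cw(x')$ for $|x-x'|\le s$ and large $n$. We may take $w$ bounded below near $\operatorname{supp}\chi$.

Applying (14) to $P*\kappa$ gives

$$\Big|\int P\,(f*\kappa)\Big|\le O(h^\infty)\int|P|w_2.$$

By the Hahn–Banach theorem in $L^1(w_2)$, there is a function $v^0$ with $|v^0|\le O(h^\infty)w_2$ such that $f*\kappa+v^0$ is orthogonal to all these polynomials. Convolution preserves this orthogonality, so we may take

$$v_n=f*\kappa*\kappa-f+v^0*\kappa.$$

The difference of the first two terms is supported near $\operatorname{supp}\chi$ and has $C^k$ norm $O(sh^{-k-1})=O(h^M)$. The derivatives of the last term are $O(h^\infty)w$. $\square$

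## Appendix B. Proof of Proposition 1 for Bounded Support

Part (a) follows from Jackson's theorem on a cube containing $\Omega$. For part (b) we need a dual description of $\gamma$.

**Lemma 2** *Let $x_0\in\operatorname{int}\Omega$, $\xi\ne0$ and $0<\eta<1$. There are affine functions $\pi_1,\dots,\pi_Q$ that are nonnegative on $\Omega$, sum to 1 and span all affine functions, and numbers $t_j$, such that*

$$\sum_jt_j\pi_j(x)=\langle\xi,x-x_0\rangle,\qquad\sum_jt_j^2\pi_j(x_0)\le\frac{\gamma(x_0,\xi)^2}{1-\eta}.$$

**Proof:** Take $x_0=0$, and let $\Omega^\circ=\{g:1+\langle g,x\rangle\ge0\text{ on }\Omega\}$, a compact set. The ellipse in (1) lies in $\Omega$ if and only if

$$2\langle g,y\rangle+\langle g,z\rangle^2\le1\qquad\text{for all }g\in\Omega^\circ.$$

This convex constraint is strict at $y=z=0$. At an optimum of (1), the Kuhn–Tucker conditions give finitely many active $g_j$, weights $\alpha_j>0$ of sum 1, and a multiplier $t$, with

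$$\sum\alpha_jg_j=0,\qquad\xi=t\sum\alpha_j\langle g_j,z\rangle g_j.$$

Averaging the active constraints gives $\sum\alpha_j\langle g_j,z\rangle^2=1$. Hence $t=\langle\xi,z\rangle=\gamma(0,\xi)$.

The functions $\pi_j=\alpha_j(1+\langle g_j,x\rangle)$ and the numbers $t_j=t\langle g_j,z\rangle$ satisfy the required identity, with $\sum t_j^2\pi_j(0)=t^2$. To obtain a spanning family, multiply the $\pi_j$ by $1-\eta$ and divide the $t_j$ by $1-\eta$. Then add $\eta$ times the barycentric coordinates of a simplex containing $\Omega$, with coefficients $t_j=0$. $\square$

**Proof of (b):** By a partition of unity, we may assume that $\chi$ is supported close to a point $x_0$ at which the bound on $\lambda$ holds. Apply Lemma 2 with $\xi=\nabla\rho(x_0)$ and small $\eta$. Since the $\pi_j$ span, there is a linear map $H:\mathbf R^Q\to\mathbf R^d$ with

$$H\pi(x)=x-x_0,\qquad\langle\xi,Hz\rangle=\sum t_jz_j.$$

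For $\omega$ on the unit sphere of $\mathbf R^Q$, write $\omega^2=(\omega_1^2,\dots,\omega_Q^2)$ and put

$$\tilde\rho(\omega)=\rho(x_0+H\omega^2),\qquad\tilde\chi(\omega)=\zeta(\omega^2)\,\chi(x_0+H\omega^2).$$

Here $\zeta$ is a cutoff near $\pi(x_0)$, equal to 1 on $\pi(\operatorname{supp}\chi)$. Where $\omega^2=\pi(x_0)$, the Euclidean gradient of $\tilde\rho$ is $(2t_j\omega_j)_j$. If the supports are small, it follows that $|\lambda\nabla\tilde\rho|\le(1-\varepsilon/2)\,2n$ on $\operatorname{supp}\tilde\chi$.

Spherical harmonics of degree $j>2n$ are annihilated by $\mathcal L+\Lambda_j$, where $\mathcal L$ is the spherical Laplacian and $\Lambda_j=j(j+Q-2)$. For a smooth amplitude $a$ supported in $\operatorname{supp}\tilde\chi$,

$$(\mathcal L+\Lambda_j)\frac{a\,e^{i\lambda\tilde\rho}}{\Lambda_j-\lambda^2|\nabla\tilde\rho|^2}=(a+a')\,e^{i\lambda\tilde\rho},$$

where the gradient is spherical, and $a'$ and all its derivatives are $O(1/j)$. By iteration, the component of degree $j$ of $\tilde\chi e^{i\lambda\tilde\rho}$ is $O(j^{-M})$ for every $M$. This holds in $L^2$, and hence uniformly.

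So $\tilde\chi e^{i\lambda\tilde\rho}$ is within $O(h^\infty)$ of a polynomial of degree $2n$. After averaging over sign changes, this polynomial has the form $R(\omega^2)$ with $\deg R\le n$. Substituting $\omega^2=\pi(x)$ gives

$$\chi e^{i\lambda\rho}=R(\pi(x))+O(h^\infty)\quad\text{on }\Omega,$$

which proves (b). The same choices work for nearby linear phases, so compactness gives the stated uniformity. $\square$

**Proof of (14):** Again let $\chi$ be supported close to $x_0$. Take an optimal ellipse in (1) for $\xi=\nabla\rho(x_0)$, and shrink it about $x_0$ by the factor $1-\varepsilon/4$. Write the result as $x_0+e(\theta)$. Its small translates lie in a compact subset of $\operatorname{int}\Omega$, whose indicator we take as $w_1$.

Let $\zeta$ be a smooth function of integral 1, supported near $\theta=0$. Then

$$\int Pf\,dx=\iint\zeta(\theta)\,P(x+e(\theta))\,f(x+e(\theta))\,d\theta\,dx.$$

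Only points $x$ near $x_0$ contribute. For these, $P(x+e(\theta))$ is a trigonometric polynomial of degree at most $n+N$, with coefficients bounded by $\sup|P|w_1$. On the support of the integrand, the $\theta$-derivative of $\lambda\rho(x+e(\theta))$ has modulus at least $(1+\varepsilon/4)n$. Integration by parts shows that each of the $O(n)$ harmonics contributes $O(h^\infty)\sup|P|w_1$. $\square$

## Appendix C. Proof of Proposition 1 for Unbounded Support

We use the following estimate. It belongs to the Mhaskar–Rakhmanov–Saff theory of weighted polynomials [19], and we include a direct proof.

**Lemma 3** *Fix $c>0$ and $0<\eta<1$. Consider complex polynomials $P$ of degree at most $n$ with $|P(t)|\le e^{c|t|^\beta}$ on $\mathbf R$. For large $n$:*

(a) *each of them satisfies $\log|P(i)|\le(1+\eta)\,c^{1/\beta}\sigma_n$;*

(b) *one of them satisfies $\log|P(t+i)|\ge(1-\eta)\,c^{1/\beta}\sigma_n$ for all real $t$.*

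**Proof:** Let $g_s$ be the Green function of the complement of $[-s,s]$, with pole at infinity. Its level curves are confocal ellipses, so $g_s(t+i)\ge g_s(i)=\operatorname{arsinh}(1/s)$. Put $R=(nc_\beta/c)^{1/\beta}$ and

$$W(z)=\frac c{c_\beta}\int_0^Rg_s(z)\,d(s^\beta).$$

Integration by parts gives $W(t)=c|t|^\beta$ on $[-R,R]$, and $W(t)\le c|t|^\beta$ on $\mathbf R$. The function $W$ is continuous, harmonic off $[-R,R]$, and equal to $n\log|z|+O(1)$ at infinity. By the maximum principle, $\log|P|\le W$. Since $W(i)\sim c^{1/\beta}\sigma_n$, part (a) follows.

For (b) with $\beta>1$, fix a large integer $Q$. Put $l=\lfloor n/Q\rfloor$, $s_j=R(j/Q)^{1/\beta}$ and

$$P(z)=\prod_{j=1}^QT_l(z/s_j),$$

where $T_l$ is the Chebyshev polynomial. We have $\sinh(lg_s(z))\le|T_l(z/s)|\le e^{lg_s(z)}$, and $g_s$ decreases in $s$. Hence $\log|P|\le W$. Moreover,

$$\log|P(t+i)|\ge(1-o(1))\,\frac nR\cdot\frac1Q\sum_{j=1}^Q(j/Q)^{-1/\beta}.$$

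The last average tends to $\beta/(\beta-1)$ as $Q\to\infty$, which proves the claim.

For $\beta=1$, take

$$P(z)=\prod_{1\le j\le n/2}\Big(1-\frac{icz}{\pi(j-1/2)}\Big)^2.$$

Then $|P(t)|\le\cosh ct$ and $\log|P(t+i)|\ge(2c/\pi)\log n-O(1)$. $\square$

**Proof of (a) and (b):** We first show that for every $\varepsilon'\in(0,1)$,

$$|\hat\Delta_n(\xi)|\le Ce^{-\varepsilon'\sigma_n/2}\qquad\text{for }\|\xi\|_*\le(1-\varepsilon')\sigma_n.\tag{15}$$

The argument is the classical Weyl circle estimate [1]. Let $\|\theta\|_*=1$, and let $\tau$ be the image of $\Delta_n$ under $x\mapsto\langle\theta,x\rangle$. Fix $c<1$ close to 1. Take $P$ from Lemma 3(b), with degree bound $\lfloor n/2\rfloor-1$, constant $c/2$ and small $\eta$. Put $F(t)=(t+i)^2P(t)^2$.

On $\mathbf R$, the modulus $|F|$ is itself a polynomial of degree at most $n$. Since $|\langle\theta,x\rangle|\le\|x\|$,

$$\int|F|\,d|\tau|\le2E_p\big[(1+\|X\|^2)e^{c\|X\|^\beta}\big]<\infty.$$

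We have $2(c/2)^{1/\beta}\sigma_{n/2}\sim c^{1/\beta}\sigma_n$. Hence $|F(s+i)|\ge(1+s^2)e^{(1-\varepsilon'/2)\sigma_n}$ for real $s$ and large $n$. The measure $\tau$ annihilates the polynomial $(F(t)-F(z))/(t-z)$. For $z=s+i$ it follows that

$$\Big|\int\frac{d\tau(t)}{t-z}\Big|=\frac1{|F(z)|}\Big|\int\frac{F(t)\,d\tau(t)}{t-z}\Big|\le\frac{C\,e^{-(1-\varepsilon'/2)\sigma_n}}{1+s^2}.$$

As a function of $s$, the imaginary part of the first integral has Fourier transform $\pi e^{-|\lambda|}\hat\tau(\lambda)$. This proves (15).

In (b), integration by parts shows that the Fourier transform of $\chi e^{i\lambda\rho}$ is $O(|\xi|^{-M})$ for $\|\xi\|_*\ge(1-\varepsilon/2)\sigma_n$ and every $M$, with the stated uniformity. Fourier inversion, (15) and the bound $|\hat\Delta_n|\le2$ give the claim.

In (a), let $\zeta$ be a cutoff equal to 1 on the unit ball. The transform of $\phi_0(x)\zeta(hx)$ is $O(h^{-N-d}(1+|\xi|)^{-M})$ for every $M$, so the same argument applies to it. The remainder is supported in $|x|\ge1/h$. It contributes $O(h^\infty)$ by Markov's inequality, because each fixed moment of $\mu_n$ eventually equals that of $p$. $\square$

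**Proof of (14):** Take $w_1=\exp(-(1+\delta)\|x\|^\beta)$ with small $\delta$, and let $|P|w_1\le1$. For $\|y\|=1$ and real $t$,

$$|P(x+ty)|\le\exp\big((1+2\delta)|t|^\beta+C\|x\|^\beta\big).$$

By Lemma 3(a), $|P(x+iy)|\le\exp((1+\varepsilon/4)\sigma_n+C\|x\|^\beta)$.

Fix an integer $l>\beta/2$, and put

$$\Phi(\xi)=\int P(x)\,e^{-|x|^{2l}}e^{i\langle\xi,x\rangle}dx.$$

This function is bounded uniformly in $P$ and $n$. Shift the integration to $\mathbf R^d+iy$, where $\|y\|=1$ and $\langle\xi,y\rangle=\|\xi\|_*$. We obtain $|\Phi(\xi)|\le Ce^{-\varepsilon\sigma_n/4}$ for $\|\xi\|_*\ge(1+\varepsilon/2)\sigma_n$.

Finally, $\int Pf=(2\pi)^{-d}\int\Phi\hat f_1$, where $f_1=e^{|x|^{2l}}f$. The $L^1$ norm of $\hat f_1$ is bounded by a power of $1/h$. By integration by parts, $\hat f_1=O(h^\infty)$ for $\|\xi\|_*\le(1+\varepsilon/2)\sigma_n$. Both ranges of $\xi$ therefore contribute $O(h^\infty)$. $\square$
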